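# On the undecidability of probabilistic planning under arbitrary small fixed errors in the model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In probabilistic planning without observations, an agent seeks a sequence of actions at whose end the system is likely to be in a goal state. The optimal probability of success cannot be approximated by any algorithm. The known proofs depend on certain transitions being exactly impossible, and in several neighboring problems algorithms exist for all instances whose answer survives small changes to the model. We show that planning admits no such algorithm. Given a planning problem of value $v$ and an $\varepsilon>0$, we construct a larger problem of value at least $v$, and a radius $\delta>0$, such that every model within distance $\delta$ of it has value at most $v+\varepsilon$. All probabilities may be perturbed, including the zeros. It follows that plan existence is undecidable even on instances whose answer is constant on a full neighborhood in the space of models. The perturbed model is fixed during execution, goal states need not be absorbing, and the numbers of states and actions are not bounded. The first two of these conditions are necessary.

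*Keywords:* Probabilistic planning; Probabilistic automata; Undecidability; Robustness; Quasi-decidability; Model error

## 1. Introduction

The probabilities in a planning model are estimates. A modeler seldom knows that an outcome has probability exactly $1/2$, and no amount of data shows that an outcome has probability exactly $0$. It is therefore reasonable to ask less of a planner than a decision on every input. It would be enough to decide the instances whose answer does not change when the numbers are changed slightly.

This paper studies that weaker requirement for the problem analyzed by Madani, Hanks and Condon [12]. Its input consists of

- a finite state set with an initial distribution,
- finitely many actions, each described by a stochastic matrix,
- a set of goal states, and
- a threshold $\tau$.

The question is whether some action sequence ends in a goal state with probability above $\tau$. Building on work of Condon and Lipton [4], they showed that even values near $0$ cannot be told from values near $1$. They closed by suggesting that more realistic formulations be explored.

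There is good reason to suspect that exact numbers are to blame. The instances in [12] have an absorbing goal, so a tiny probability of jumping to the goal raises every value to $1$. A typical perturbation makes all transition probabilities positive. The system then forgets its past [14], and its value can be computed to any precision. Moreover, robust instances can be decided in the safety verification of hybrid systems [8,15] and in the Skolem and positivity problems [13]. The strongest result we know in the other direction is due to Fijalkow, Gimbert, Horn and Oualhadj [7]. It lets the positive probabilities vary, but every zero must stay zero.

Our main result, Theorem 3.2, removes this condition. Any planning problem can be compiled into a larger one of at least the same value, in which no sufficiently small fixed perturbation exceeds the original value by more than $\varepsilon$. Consequently no algorithm decides all robust instances. Nor can any sound, effective system of certificates refute all robustly hopeless ones. As in the problem statement above, success is judged at the end of the plan.

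The difficulty is that a perturbation has unlimited time in which to act. It can empty a rejecting sink, or repair a component that has detected cheating. It can use any state or action that occurs only at special moments as a clock. Our construction denies it these tools. The simulated state is stored under a changing mask, and each real step is preceded by a long run of dummy steps that use the same actions. Every spurious transition that can do the planner any good then does it far more harm.

Section 2 gives the definitions. Section 3 states the properties of the reduction, derives the undecidability results, and shows where they stop. Section 4 contains the construction and its analysis. Section 5 discusses related work. A probabilistic existence lemma is proved in Appendix A.

## 2. Problem definitions

### 2.1. Probabilistic planning and probabilistic finite automata

We identify a planning problem with a *probabilistic finite automaton* (PFA) $M=(Q,\Sigma,\{M_a\},\iota,G)$. Here $Q$ is a finite set of states, $\Sigma$ is a nonempty finite set of actions, each $M_a$ is a row-stochastic matrix, $\iota$ is the initial distribution, and $G\subseteq Q$ is the goal set. For a string $w=a_1\cdots a_m$, let $p^M(w)$ be the mass that $\iota M_{a_1}\cdots M_{a_m}$ gives to $G$. The *value* of $M$ is
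$$V(M)=\sup_{w\in\Sigma^*}p^M(w).$$
PFAs read or produced by algorithms have rational entries.

### 2.2. Perturbations and robust instances

A *$\delta$-perturbation* of $M$ is a PFA $M'$ with the same states, actions and goal set, in which the initial distribution and each row of each matrix are within $\ell_1$-distance $\delta$ of those of $M$. Its entries may be real, and zeros need not be preserved. Stochastic matrices do not increase $\ell_1$-distances. Hence, from a common starting distribution, $m$ steps of $M$ and of $M'$ lead to distributions within distance $m\delta$.

An instance $(M,\tau)$ is *robust* if, for some $\delta>0$, either all $\delta$-perturbations of $M$ have value above $\tau$, or all have value below $\tau$.

**Problem 2.1.** The robust plan-existence problem is: given an instance $(M,\tau)$ that is promised to be robust, decide whether $V(M)>\tau$.

An algorithm for this problem may err, or run forever, on other instances.

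### 2.3. Modulations

The proof passes through an intermediate kind of error. It preserves zeros but has a hidden memory. Let $B=(Q,\Sigma,\{B_a\},\iota,G)$ be a PFA. A *modulation* of $B$ is a PFA over $\Sigma$ with state set $Q\times H$, for some finite set $H$, and goal set $G\times H$. Its initial distribution has $Q$-marginal $\iota$, and its matrices $P_a$ satisfy
$$0.9\,\frac{B_a[q,q']}{|H|}\;\le\;P_a[(q,h),(q',h')]\;\le\;1.1\,\frac{B_a[q,q']}{|H|}.$$

## 3. Undecidability results for robust planning problems

We start from the following result.

**Theorem 3.1** ([4]; [12, Corollary 3.4]). *Fix $0<\varepsilon<1/2$. No algorithm distinguishes the PFAs of value greater than $1-\varepsilon$ from those of value at most $\varepsilon$.*

### 3.1. Properties of the reduction

**Theorem 3.2.** *There is an algorithm which, given a PFA $A$ and a rational $\varepsilon\in(0,1)$, outputs a PFA $M$ and a rational $\delta>0$ such that*

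1. *$V(M)\ge V(A)$, and*
2. *$V(M')\le V(A)+\varepsilon$ for every $\delta$-perturbation $M'$ of $M$.*

The construction has two stages, which are carried out in Section 4.

**Theorem 3.3.** *From a PFA $A$ and a rational $\alpha\in(0,1/2)$ one can compute a PFA $B$ with $V(B)\ge V(A)$, all of whose modulations have value at most $\max\{V(A),2\alpha\}$.*

**Theorem 3.4.** *From a PFA $B$ and a rational $\eta\in(0,1)$ one can compute a PFA $M$ with $V(M)\ge V(B)$, and a rational $\delta>0$, with the following property. For each $\delta$-perturbation $M'$ of $M$ there is a modulation $B'$ of $B$ such that $V(M')\le V(B')+2\eta$.*

**Proof of Theorem 3.2.** Apply the two theorems in turn with $\alpha=\eta=\varepsilon/4$. □

### 3.2. Undecidability on robust instances

**Corollary 3.5.** *Fix $0<\varepsilon<1/2$. Given a PFA $M$ and a rational $\delta>0$, no algorithm distinguishes between the following cases:*

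1. *$V(M)>1-\varepsilon$;*
2. *every $\delta$-perturbation of $M$ has value at most $\varepsilon$.*

**Proof.** Choose a positive rational $\varepsilon'\le\varepsilon/2$. Apply Theorem 3.2 to the instances of Theorem 3.1, using $\varepsilon'$ in both. □

**Corollary 3.6.** *The robust plan-existence problem is undecidable for every fixed threshold $\tau\in(0,1)$.*

**Proof.** Take $\varepsilon<\min\{\tau,1-\tau\}$ in Corollary 3.5. In case (2) the instance is robust and the answer is no. In case (1) some string succeeds with probability above $\tau$, and it still does so in all sufficiently small perturbations. The instance is then robust and the answer is yes. □

**Corollary 3.7.** *Fix $0<\varepsilon<1/2$, and let $\mathcal C$ be a recursively enumerable set of PFAs of value at most $1-\varepsilon$. Then there are a PFA $M\notin\mathcal C$ and a $\delta>0$ such that all $\delta$-perturbations of $M$ have value at most $\varepsilon$.*

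**Proof.** Otherwise we could separate the cases of Corollary 3.5 by enumerating $\mathcal C$ while searching for a string with $p^M(w)>1-\varepsilon$. □

For example, $\mathcal C$ may consist of the models for which a given sound method, such as abstraction refinement or invariant synthesis, eventually proves the bound $1-\varepsilon$.

### 3.3. Limits of the result

If the goal set is nonempty and absorbing, arbitrarily small perturbations have value $1$. There are then no robust negative instances, so we must allow goals that are not absorbing. The next proposition identifies two other boundaries. Its proofs adapt standard arguments from [14] and from [1,8], respectively.

**Proposition 3.8.** *For rational $\tau$, plan existence is decidable under either of the following promises.*

1. *A rational $\delta\in(0,1)$ that witnesses robustness is supplied, whichever the answer is.*
2. *Either $V(M)>\tau$, or for some unknown $\delta\in(0,1)$ no string succeeds with probability above $\tau-\delta$, even if a different $\delta$-perturbation is used at each step.*

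**Proof.** Put $\beta=\delta/2$.

(1) Perturb every action so that it resets the system to $\iota$ with probability $\beta$. The value of this PFA is within $(1-\beta)^m$ of the best success probability among strings of length at most $m$. It differs from $\tau$, so we can compare the two.

(2) For rational $\gamma>0$, take a finite $\gamma$-dense set of rational distributions that contains $\iota$. Draw an edge $\nu\to\nu'$ when $\|\nu M_a-\nu'\|_1\le2\gamma$ for some $a$. Let $v_\gamma$ be the largest goal mass reachable from $\iota$ in this graph. Then $V(M)\le v_\gamma+\gamma$.

Conversely, suppose that $2\gamma\le\beta^2$ and that $\nu_0,\nu_1,\dots$ is a path from $\iota$. By redirecting a $\beta$-fraction of the mass at each step, we can keep the true distribution entrywise at least $(1-\beta)\nu_t$. Indeed, the deficit to be filled at a step is at most $(1-\beta)(\beta+2\gamma)\le\beta$. In the negative case this gives $v_\gamma\le\tau-\beta$, and so $v_\gamma+\gamma<\tau$. We search for such a $\gamma$ and for a successful string in parallel. □

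## 4. Details of the reduction

### 4.1. The first stage: a shared coin

Routing all random choices through one coin is an idea from [7,9]. The additional ingredient here is a waiting period, whose risk of failure outweighs any advantage gained from hidden memory.

**Proof of Theorem 3.3.** *Removing the bias.* We first build a finite machine $C$ whose only random action, $\circ$, tosses a coin with heads probability $\lambda\in(0,1)$. We use a variant of von Neumann's method [18].

Let $D\ge2$ be a common denominator of the probabilities in $A$. The machine collects tosses in groups of $D$. The first group containing exactly one head yields a *sample*, namely the position of that head. Each action of $A$ uses the sample to simulate one transition, and restarts the collection. An extra action, which must precede the actions of $A$ and occur once, draws the initial state in the same way. If a sample is needed and none is ready, $C$ rejects permanently. Otherwise it accepts when the simulated state is a goal state.

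Given that it is ready, a sample is uniform on $\{1,\dots,D\}$. Readiness is independent of the simulated run, and its probability tends to $1$ as more tosses are supplied. So $C$ has value $V(A)$ for every $\lambda$.

*Sharing the coin.* Let $S$ be the state set of $C$. The *simulator* has the states $S$, a primed copy of $S$, and the states *early*, *ready*, *heads*, *tails* and *reject*. It has the deterministic actions of $C$ and the following ones, each of which fixes all states not mentioned.

- $\mathrm{in}_s$ sends $s\in S$ to *early*.
- $\mathrm{wait}$ sends *early* to *early* or *ready*, with equal probabilities.
- $\mathrm{toss}$ sends *ready* to *heads* or *tails*, with equal probabilities, and sends *early* to *reject*.
- $\mathrm{out}_s$ sends *heads* and *tails* to the primed copies of the corresponding successors of $s$ under $\circ$.
- $\mathrm{back}$ removes the primes.

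Fix an order on $S$. Let $\mathcal R$ be the regular set obtained from the strings of $C$ by replacing each $\circ$ with a string
$$\Big(\prod_{s\in S}\mathrm{in}_s\,\mathrm{wait}^{k_s}\,\mathrm{toss}\;\mathrm{out}_s\Big)\,\mathrm{back},\qquad k_s\ge0 .$$
With long waits, the simulator accepts strings in $\mathcal R$ with probabilities approaching $V(A)$.

*Checking the format.* The PFA $B$ consists of the simulator, a deterministic *checker* for $\mathcal R$, and a single absorbing goal state. It starts the simulator with probability $\alpha$, and the checker otherwise. A further action, $\mathrm{end}$, sends the accepting states of the simulator to the goal. It sends the accepting states of the checker to the initial distribution, and all other non-goal states to *reject*. Repeating $w\,\mathrm{end}$ for suitable $w\in\mathcal R$ shows that $V(B)\ge V(A)$.

*The coin in a modulation.* Fix a modulation and put $\kappa=0.1$. On $\{\textit{ready}\}\times H$, the action $\mathrm{wait}$ is a Markov chain with all entries at least $(1-\kappa)/|H|$. After $i$ steps it is within total variation distance $\kappa^i$ of its stationary distribution. Let $\lambda$ be the probability of *heads* when $\mathrm{toss}$ is applied to that distribution. From each state $(\textit{ready},h)$ the probability of *heads* lies in $[0.45,0.55]$. After $i$ waits it is therefore within $\kappa^{i+1}$ of $\lambda$.

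Now apply $\mathrm{wait}^k\,\mathrm{toss}$ from any state $(\textit{early},h)$. Let $E_i$ be the probability of still being *early* after $i$ waits. Since $E_{i+1}\ge E_i/3$, the probability of becoming *ready* at wait number $k-i$ is at most $E_{k-i-1}\le3^{i+1}E_k$. Hence
$$\Pr(\textit{heads})\le\lambda(1-E_k)+E_k\sum_{i\ge0}(3\kappa)^{i+1}=\lambda-\Big(\lambda-\tfrac37\Big)E_k\le\lambda .$$
In the same way $\Pr(\textit{tails})\le1-\lambda$. Thus, on a string in $\mathcal R$, no run of $C$ is more likely than it would be with independent tosses of bias $\lambda$. The modulated simulator accepts such a string with probability at most $V(A)$, whatever its initial hidden state.

*Conclusion.* We claim that, from any mixture of the two starting states with simulator mass at most $2\alpha$, every string succeeds with probability at most $\max\{V(A),2\alpha\}$. We use induction on the number of occurrences of $\mathrm{end}$. With none, the probability is $0$. If the part before the first $\mathrm{end}$ is not in $\mathcal R$, only the simulator mass can succeed. If it is in $\mathcal R$, the simulator mass succeeds with probability at most $V(A)$. The checker mass restarts with simulator share at most $1.1\alpha$, and the induction hypothesis applies to it. □

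### 4.2. The second stage: clocks, tables and actions

The rest of this section proves Theorem 3.4. Fix $B=(Q,\Sigma,\{B_a\},\iota,G)$ and $\eta$.

A successful plan will have to follow a long periodic schedule governed by two clocks. No state stores the time, and each action reveals the reading of only one clock. The other clock supplies a mask that a fixed perturbation cannot follow.

#### 4.2.1. Clocks

Put $g=2|\Sigma|+2$ and choose an integer $n\ge96g|Q|/\eta$. Let $n_1=n$ and $n_2=n+1$. By Dirichlet's theorem, we can find a prime $p\equiv1\pmod{n_1n_2}$ such that every positive transition probability of $B$ is at least $1/p$.

Let $F$ be the field with $p$ elements. Regard $Q$ as a subset of $F$, and extend each $B_a$ to $F$ by making the other elements absorbing. Choose $\rho_j\in F$ of multiplicative order $n_j$, for $j=1,2$, and put $\rho=\rho_1\rho_2$.

For $a\in\Sigma\cup\{*\}$, choose nonzero vectors $c_a\in F^2$ that span distinct lines. The $g$ points $c_a$ and $2c_a$ are called *labels*. In the space $U=F^2\times F^d$, define the affine subspaces
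$$U_c=\{c\}\times F^d\quad(c\text{ a label}),\qquad W_a=Fc_a\times F^d .$$
Both $U$ and each $W_a$ are the affine hulls of the sets $U_c$ that they contain.

**Lemma 4.1.** *One can compute a dimension $d$, coprime integers $N_1,N_2$ with $n_j\mid N_j$ and $N_j\ge8gnp^3$, injective maps $u_j:\mathbb Z_{N_j}\to U$, and masks $\mu_j:\mathbb Z_{N_j}\to F^2$, with the following properties. We have $u_j(0)=0$ and $\mu_j(0)=0$, and every other $u_j(s)$ lies in some $U_c$. Moreover, for each $j$, each label $c$, each affine $f:U\to F^2$ and each $z\in F^2$, the set*
$$I=\{s\ne0:\ u_j(s)\in U_c,\ \ \mu_j(s)=f(u_j(s))+\rho_j^{\,s}z\}$$
*satisfies:*

1. *$|I|\ge N_j/(2gp^2)$;*
2. *for each affine $\Delta:U\to F^2$ that is not identically zero on $U_c$, and each $z'\in F^2$, at most $2N_j/(gnp^2)$ elements $s\in I$ have $\Delta(u_j(s))=\rho_j^{\,s}z'$.*

The proof is in Appendix A.

#### 4.2.2. States

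A *site* is an element of $\mathbb Z_4\times U\times U$. Its first coordinate is its *phase*, and the other two belong to clocks $1$ and $2$. The *home* site is $\xi_*=(0,0,0)$.

A *table* is a map from sites to $F$ that is affine in each clock coordinate when the remaining coordinates are fixed. The tables form a finite vector space, whose cardinality we denote by $K$.

A state of $M$ is a triple $(x,y,y')$, consisting of a table $x$ and two *registers* $y,y'\in F$. Initially the three are independent: $x$ is uniform subject to $x(\xi_*)=0$, $y$ has distribution $\iota$, and $y'$ is uniform. The goal states are those with $x(\xi_*)=0$ and $y\in G$.

#### 4.2.3. Actions

Each action $b$ has a *window* $D_b$ of the form $\{k\}\times\{u\}\times W$ or $\{k\}\times W\times\{u\}$, where $W$ is an affine subspace of $U$. The clock whose coordinate ranges over $W$ is the *hidden clock* of $b$.

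The action also has an affine bijection $h_b:F\to F$ and a map $\phi_b$ from $D_b$ to sites. The map $\phi_b$ lowers the phase by one, replaces $u$ by a specified point, and keeps the hidden coordinate. From the table $x$, the action draws a new table $\tilde x$ uniformly among those satisfying
$$\tilde x(\xi)=h_b\big(x(\phi_b\xi)\big)\qquad\text{for all }\xi\in D_b. \tag{1}$$
Such tables exist, because every affine function on a window extends to a table. The registers are updated independently of the table.

There are two families of *clock actions*.

- $\mathrm{tick}_1(i)$, for $i\in\mathbb Z_{N_1}$, has window $\{1\}\times\{u_1(i)\}\times U$, and $\phi_b$ replaces $u_1(i)$ by $u_1(i-1)$. It uses the map $v\mapsto v-\mu_1(i-1)+\rho^{-1}\mu_1(i)$ of $F^2$.
- $\mathrm{tick}_2(i)$, for $i\in\mathbb Z_{N_2}$, has window $\{2\}\times U\times\{u_2(i)\}$, and $\phi_b$ replaces $u_2(i)$ by $u_2(i-1)$. It uses the map $v\mapsto\rho\,(v-\mu_2(i-1))+\mu_2(i)$ of $F^2$.

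These maps act coordinatewise. The first coordinate defines $h_b$, and the second is applied to $y$. The register $y'$ is redrawn uniformly.

The remaining *work actions* are listed below. Each has a window $\{k\}\times\{u_1(i)\}\times W$. For all of them $h_b$ is the identity and $\phi_b$ only lowers the phase. Here $a$ ranges over $\Sigma$, and $R$ denotes a fresh uniform element of $F$.

| Action | $k$ | $i$ | $W$ | New $(y,y')$ |
|---|---|---|---|---|
| $\mathrm{idle}(k,i)$ | $3$ or $0$ | $\ne0$ | $U$ | $(y,R)$ |
| $\mathrm{try}(a)$ | $3$ | $0$ | $W_a$ | $(y,\text{ a draw from }B_a[y,\cdot])$ |
| $\mathrm{move}(c)$, $c\in\{c_*,2c_*\}$ | $3$ | $0$ | $U_c$ | $(R,y)$ |
| $\mathrm{commit}$ | $0$ | $0$ | $W_*$ | $(y',R)$ |
| $\mathrm{drop}(a)$ | $0$ | $0$ | $U_{c_a}$ | $(y,R)$ |
| $\mathrm{audit}(a)$ | $0$ | $0$ | $U_{2c_a}$ | $(y,R)$ if $B_a[y,y']>0$, and $(y+1,R)$ otherwise |

This completes the definition of $M$. Put
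$$N=N_1N_2,\qquad \ell=4N,\qquad \delta=\frac1{30\,g\,n\,p^3K\ell}.$$

**Lemma 4.2.** *In $M$, the table evolves as follows.*

1. *If $\xi\notin D_b$, then $\tilde x(\xi)$ is uniform on $F$, whatever $x$ is.*
2. *If $x$ is uniform, so is $\tilde x$. If $\xi\in D_b$ and $x$ is uniform subject to a given value at $\phi_b\xi$, then $\tilde x$ is uniform subject to the corresponding value at $\xi$.*
3. *From any table, $\mathrm{tick}_1(i)\,\mathrm{tick}_2(i')$ produces a table that is uniform subject to one value at $(2,u_1(i),u_2(i'))$.*

**Proof.** (1) Some table vanishes on $D_b$ but not at $\xi$. If the phases differ, take the indicator of the phase of $\xi$. Otherwise take a suitable affine function of one clock coordinate. Adding multiples of this table permutes the solutions of (1).

(2) Restriction from tables to affine functions on $D_b$, or on $\phi_bD_b$, is a surjective linear map. Equation (1) defines a bijection between these two spaces of affine functions. Both claims follow.

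(3) After $\mathrm{tick}_1(i)$, the table is uniform on a coset of the tables that vanish on its window. The restrictions of those tables to $\{1\}\times U\times\{u_2(i'-1)\}$ are exactly the affine functions vanishing at $u_1(i)$. So the function read by $\mathrm{tick}_2(i')$ is uniform subject to its value at $u_1(i)$. We conclude as in (2). □

### 4.3. The unperturbed automaton

The *schedule* has period $\ell$. One period consists of rounds $r=1,\dots,N$ of four steps each. A *pointer* starts at $\xi_*$, and after the four steps of round $r$ it is at
$$(1,u_1(r),u_2(r-1)),\quad(2,u_1(r),u_2(r)),\quad(3,u_1(r),u_2(r)),\quad(0,u_1(r),u_2(r)),$$
respectively. These $\ell$ sites are distinct, and the last one is $\xi_*$.

An action *fits* a step if its window contains the pointer after that step. In that case $\phi_b$ maps this site to the previous pointer. The fitting actions of round $r$ are $\mathrm{tick}_1(r)$, $\mathrm{tick}_2(r)$, and then:

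- two idle actions, if $N_1\nmid r$;
- $\mathrm{try}(a)\,\mathrm{drop}(a)$, $\mathrm{try}(a)\,\mathrm{audit}(a)$ or $\mathrm{move}(c)\,\mathrm{commit}$, as determined by the label of $u_2(r)$, if $N_1\mid r$ and $r<N$;
- $\mathrm{try}(a)\,\mathrm{commit}$ for *any* $a\in\Sigma$, if $r=N$.

The last case holds because $u_2(0)=0$ lies in every $W_a$ and in no $U_c$. So for each $a\in\Sigma$ exactly one string fits a whole period and ends in $\mathrm{try}(a)\,\mathrm{commit}$. We call it the *block* for $a$. No other string fits a whole period.

At a block boundary, the *class* of a state is $z=(x(\xi_*),y)\in F^2$. A class, or a state, is *good* if $z\in\{0\}\times Q$, and *bad* otherwise.

Within a block, let $v\in F^2$ consist of the value of the table at the pointer and the content of the *data register*. The data register is $y'$ between $\mathrm{move}$ and $\mathrm{commit}$, and $y$ at all other times. If the block starts in class $z$, induction gives, up to but excluding its last step,
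$$v=\begin{cases}\rho^{\,r-1}z+\rho^{-1}\mu_1(r)+\mu_2(r-1)&\text{after the first step of round }r,\\[2pt] \rho^{\,r}z+\mu_1(r)+\mu_2(r)&\text{after its other steps.}\end{cases}\tag{2}$$

Since $\rho^N=1$, we have $v=z$ just before the last two steps. Those steps keep the first coordinate of $v$ and move the second according to $B_a$. By Lemma 4.2, the final state is uniform among the $K$ states of its class. A sequence of blocks therefore has the same success probability as the corresponding string of $B$, and $V(M)\ge V(B)$.

### 4.4. The effect of faults

Fix a $\delta$-perturbation $M'$. A *fault* is a triple $e=(\omega,b,\omega')$ with $M_b[\omega,\omega']=0$. Its *rate* is $\delta_e=M'_b[\omega,\omega']$.

If $\omega=(x,y,y')$, put $w_e=B_a[y,y']$ when $b$ is $\mathrm{drop}(a)$ or $\mathrm{audit}(a)$, and $w_e=1/p$ otherwise. These two actions always follow $\mathrm{try}(a)$ in a block. Hence a fault with $w_e=0$ is never the first fault of a block. For all other faults $w_e\ge1/p$.

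Consider a step of a block whose action has hidden clock $j$. The pointer's coordinate for that clock is $u_j(s)$ for a unique $s$, the *hidden index* of the step. Call a step *exceptional* if its hidden index is $0$ or it is the second step of the block. Call it *ordinary* otherwise. The first two and the last two steps are exceptional.

By the Chinese remainder theorem, an action occurs at most once in a block with each hidden index. It thus occurs at most $N_j$ times, and at no more than two exceptional steps. It occurs exactly once with each $s\ne0$ for which $u_j(s)$ lies in its subspace $W$.

**Lemma 4.3.** *Let $e=(\omega,b,\omega')$ be a fault, where $b$ has hidden clock $j$ and subspace $W$. Consider a block started in any state of class $z$.*

1. *There are an affine $f:U\to F^2$ and a $\hat z\in F^2$, depending only on $e$ and $z$, with the following property. Just before an ordinary step with action $b$ and hidden index $s$, the automaton $M$ is in $\omega$ with probability $w_ep/K$ if $\mu_j(s)=f(u_j(s))+\rho_j^{\,s}\hat z$, and with probability $0$ otherwise.*
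2. *There are a nonzero $\gamma\in F$ and affine maps $\Delta_c:U\to F^2$, one for each $U_c\subseteq W$, depending only on $e$, with the following property. Suppose that $e$ is the only fault of the block, and that it occurs at an ordinary step with $u_j(s)\in U_c$. Then just before the last two steps,*
$$v=z+\gamma\rho_j^{-s}\Delta_c(u_j(s)).\tag{3}$$
3. *For at least one of these labels $c$, the map $\Delta_c$ is not identically zero on $U_c$.*

**Proof.** (1) The action $b$ fixes the reading of the other clock. Also $\rho^r=\rho_1^r\rho_2^r$, and $\rho_j^r$ depends only on $r$ modulo $N_j$. So by (2), just before the step,
$$v=\gamma_1\rho_j^{\,s}z+\gamma_2\,\mu_j(s)+v_0,$$
where $\gamma_1,\gamma_2\ne0$ and $v_0$ depend only on $b$. The pair that $\omega$ would exhibit at this step is an affine function of $u_j(s)$. Equating the two gives the stated condition.

By Lemma 4.2 the table is uniform subject to its value at the pointer, which contributes the factor $p/K$. The register that does not hold the data is independent of the table and contributes $w_e$.

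(2) At the new pointer, the table of $\omega'$ differs from the value prescribed by (1) by an affine function of $u_j(s)$. This is the first coordinate of $\Delta_c$.

The second coordinate is a constant, the error in the data register. It is measured after the step, or after the following step if $b$ has phase $3$. In the latter case the following action is determined by $b$ and $c$.

From that moment the run follows (2) with a new value of $z$. The coefficient of $z$ in (2) at that moment is a nonzero constant times $\rho_j^{\,s}$, which gives (3).

(3) Suppose first that the table of $\omega'$ violates (1). The first coordinate is then an affine function that is not identically zero on $W$. It cannot vanish on all the sets $U_c\subseteq W$, since $W$ is their affine hull.

Otherwise the register update is impossible in $M$. Every action other than $\mathrm{try}(a)$ sets the data register deterministically and the other register uniformly, so the error in the data register is nonzero.

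Finally, let $b=\mathrm{try}(a)$, let $y$ be the first register of $\omega$, and let $(y_1,y_1')$ be the registers of $\omega'$. For the label $c_a$, the error after $\mathrm{drop}(a)$ is $y_1-y$. If this is zero, then $B_a[y_1,y_1']=0$. For the label $2c_a$, the error after $\mathrm{audit}(a)$ is then $1$. □

Call a run of the block for $a$ *legal* if the first coordinate of its class is unchanged and the second makes a transition that is possible under $B_a$. Legal runs take good states to good states and bad states to bad states.

**Lemma 4.4.** *There is a $\theta\ge0$, depending on $M'$, such that every block has the following properties in $M'$.*

1. *From any good state, it ends in a bad state with probability at least $\theta/16$.*
2. *If the starting distribution gives each table probability at most $2p/K$, then the probability that the run is illegal and ends in a good state is at most $\eta\theta/16$.*

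**Proof.** For a fault $e$ whose action has hidden clock $j$, put
$$\theta_e=\delta_e\,w_e\,\frac pK\cdot\frac{N_j}{gp^2},\qquad\text{and let}\qquad\theta=\sum_e\theta_e .$$

Positive transition probabilities of $M$ are at least $1/(Kp)$, and $\ell\delta Kp\le1/2$. So a fault-free path of length at most $\ell$ has probabilities in $M$ and $M'$ that are within a factor of $2$. Consequently, the probability that the first fault is $e$ and occurs at a given step is within a factor of $2$ of $\delta_e$ times the probability that $M$ is in $\omega$ before that step. After a first fault, the probability of another in the same block is at most $\ell\delta\le1/2$.

(1) Fix $e$, and take a label $c$ as in Lemma 4.3(3). By Lemma 4.1(1), at least $N_j/(2gp^2)$ indices with this label satisfy the condition in Lemma 4.3(1). For each of the $|Q|$ good classes, Lemma 4.1(2) shows that at most $2N_j/(gnp^2)$ of these indices make (3) equal to that class. At most one of the indices belongs to an exceptional step. This leaves at least
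$$\frac{N_j}{gp^2}\Big(\frac12-\frac{2|Q|}n\Big)-1\;\ge\;\frac{N_j}{4gp^2}$$
ordinary steps at which $e$, as the only fault, makes the block end in a bad state.

Each of these events has probability at least $\delta_ew_ep/(4K)$. They are disjoint for different steps and different faults. Summing gives $\theta/16$.

(2) An illegal run that ends in a good state is of one of three kinds.

*It has at least two faults.* In $M$ the table evolves by itself, and the uniform distribution on tables is preserved. Hence the bound $2p/K$ holds in $M$ at every step. Since $pw_e\ge1$ for every possible first fault, the probability of a first fault is at most
$$\sum_e N_j\cdot2\cdot\frac{2p}K\,\delta_e\cdot pw_e=4gp^3\theta .$$
The probability of two faults is therefore at most $4gp^3\ell\delta\,\theta\le\theta/n$.

*Its only fault is at an exceptional step.* The same estimate, with $2$ steps in place of $N_j$, gives at most $\sum_e8gp^3\theta_e/N_j\le\theta/n$.

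*Its only fault is at an ordinary step.* Then (3) is good and differs from $z$. In particular $\Delta_c$ is not identically zero on $U_c$. Fix the starting state and $e$. Summing Lemma 4.1(2) over labels and good classes, at most $g|Q|\cdot2N_j/(gnp^2)$ steps can contribute. Each contributes at most $2\delta_ew_ep/K$. The total over all faults is at most $4g|Q|\theta/n$.

The three bounds add up to at most $6g|Q|\theta/n\le\eta\theta/16$. □

### 4.5. Completing the reduction

**Proof of Theorem 3.4.** We have already seen that $V(M)\ge V(B)$. Let $M'$ be a $\delta$-perturbation. Restoring the initial distribution of $M$ changes all success probabilities by at most $\delta\le\eta$. So we assume that it is unperturbed, and construct a modulation $B'$ with $V(M')\le V(B')+\eta$.

*The modulation.* The good states form a set $Q\times H$ with $|H|=K$. In $M$, the block for $a$ leads from $(q,h)$ to $(q',h')$ with probability $B_a[q,q']/K$. If this is positive, it is at least $1/(Kp)$. In $M'$ it changes by at most $\ell\delta\le1/(30Kp)$.

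Take the matrix of this block in $M'$ on the good states, delete the illegal entries, and rescale each row to have sum $1$. The resulting entries are between $29/30$ and $31/29$ times $B_a[q,q']/K$. With the initial distribution of $M$, they define a modulation $B'$. Rescaling decreases no entry. So for any sequence of blocks, the probability that all its blocks run legally and it ends in the goal is at most $V(B')$.

*A bound on all other runs.* After any complete block, each table has probability at most $p/K+\ell\delta\le2p/K$ in $M'$. Hence Lemma 4.4(2) applies to every block that follows another block.

Now let $w$ be any string. Align it with the periodic schedule so that its *last* step ends a period. There are two cases.

*Case 1: $w$ is a sequence of blocks.* Let $m_k$ be the probability that the state after $k$ blocks is good and that at least one of these blocks ran illegally. Then $m_0=0$ and $m_1\le\ell\delta\le\eta$. For $k\ge1$, Lemma 4.4 gives
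$$m_{k+1}\le\Big(1-\frac\theta{16}\Big)m_k+\frac\theta{16}\,\eta.\tag{4}$$
We have $\theta/16\le1$, because it is a lower bound on a probability. So $m_k\le\eta$ for all $k$, and $p^{M'}(w)\le V(B')+\eta$.

*Case 2: $w$ is not a sequence of blocks.* Let $t_0$ be the last step whose action does not fit. By Lemma 4.2(1), this step of $M$ makes the table's value at the pointer uniform, from any state. If all actions fit, put $t_0=0$. The initial pointer then differs from $\xi_*$, and the initial table is uniform at that site by the same argument.

Later steps of $M$ apply fixed bijections to the value at the pointer. Hence in $M'$, at any time from $t_0$ to $t_0+2\ell$, this value is zero with probability at most
$$\frac1p+(2\ell+1)\delta\le\frac2n\le\eta .$$

If $w$ ends before time $t_0+\ell$, we are done. Otherwise consider the first block boundary at or after $t_0+\ell$. It follows a complete block, and the state there is good with probability at most $\eta$. The rest of $w$ consists of blocks. A passage from bad to good is illegal, so the total probability of being good satisfies (4) from then on. It stays at most $\eta$. Goal states are good, and therefore $p^{M'}(w)\le\eta$. □

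## 5. Summary and related work

We have considered planning without observations, with success judged at the end of the plan and with model errors that are fixed in time. In this setting:

- every problem can be converted into a larger one whose value is no smaller, and whose small perturbations, including those that alter zeros, all have value at most $\varepsilon$ above the original;
- values near $1$ cannot be distinguished from values that stay near $0$ throughout a ball of known radius;
- plan existence is undecidable on robust instances, and every sound, effective method for proving upper bounds is incomplete on them.

The only undecidability result used as an input is the gap theorem of [4,12]. Gimbert and Oualhadj [9] proved that the value 1 problem is undecidable, and introduced the simulation of an automaton through a single probabilistic transition. The closest earlier work is that of Fijalkow, Gimbert, Horn and Oualhadj [7]. They considered automata given only by their supports, and showed that those for which every choice of positive probabilities has value $1$ cannot be separated from those for which no choice does. Section 4.1 follows the approach of these two papers and adds tolerance to hidden memory. The second stage, which handles perturbations of the support, is to our knowledge new.

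Exact threshold questions are undecidable for automata with positive matrices [16], and for ergodic models under the average-reward criterion [3]. In both settings the value can be approximated, so the difficulty is confined to instances whose value equals the threshold. Structural restrictions also yield approximation algorithms, most recently for posterior-deterministic models [6]. Corollary 3.6 shows that such restrictions cannot be replaced by the assumption that the answer is insensitive to small model errors.

The principle that robustness yields decidability was developed by Fränzle [8], Asarin and Bouajjani [1], and Ratschan [15]. Neumann [13] established it for fixed perturbations of linear recurrences. Henzinger and Raskin [10] showed that undecidability for timed and hybrid systems survives a different relaxation, in which trajectories are perturbed. For planning, Corollary 3.6 and Proposition 3.8(2) show that the principle depends on whether the error may change from step to step.

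Several ingredients of the second stage have counterparts elsewhere. Averaging a fixed unknown error by cycling through frames is the idea behind dynamical decoupling in quantum control [17]. Making additive tampering unlikely to produce a valid message is the purpose of algebraic manipulation detection codes [5]. The table plays a role similar to that of a memory checker [2]. In those settings a trusted party chooses the frames or keeps a secret. Here the plan is chosen with full knowledge of the perturbation, so the automaton must enforce the schedule using components that are themselves perturbed.

The construction uses many actions, and the usual binary encoding would add states that are not protected. We do not know whether Corollary 3.6 holds for two actions, or whether it has an analogue for the average-reward criterion.

## Appendix A. The clocks

**Proof of Lemma 4.1.** For a large integer $k$, put $N_j=n_j^k$ and $d=3k$. These numbers $N_1$ and $N_2$ are coprime. For each $j$ and each $s\ne0$, choose independently a uniform label $c$, a uniform point $u_j(s)\in U_c$, and a uniform mask $\mu_j(s)\in F^2$. Since $N_j<p^k$, the probability that one of the maps $u_j$ is not injective is at most $2p^{-k}$.

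Fix $j,c,f,z$. Each $s\ne0$ belongs to $I$ independently with probability $1/(gp^2)$. So $|I|$ has mean $(N_j-1)/(gp^2)$.

Now also fix $\Delta$ and $z'$. Given $s\in I$, the point $u_j(s)$ is uniform on $U_c$. If $\Delta$ is not constant on $U_c$, the equation $\Delta(u_j(s))=\rho_j^{\,s}z'$ then has probability at most $1/p\le1/n$. If $\Delta$ is a nonzero constant on $U_c$, the equation holds for at most one residue of $s$ modulo $n_j$. In both cases the count in (2) has mean at most $N_j/(gnp^2)$.

For large $k$, a failure of (1) or (2) thus requires a sum of fewer than $N_j$ independent indicators to deviate from its mean by at least $N_j/(gnp^2)$ in a given direction. By Hoeffding's inequality [11], this has probability at most
$$\exp\big(-2N_j/(gnp^2)^2\big).$$
There are at most $2g\,p^{4(d+3)+4}$ choices of $j,c,f,z,\Delta,z'$. This number is exponential in $k$, while the failure probability is doubly exponentially small. So for large $k$ some choice satisfies all the conditions, including $N_j\ge8gnp^3$. The conditions can be checked in finite time, and exhaustive search finds such a choice. □
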